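\documentclass[5p]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{topsep=5pt,itemsep=-0.5ex,leftmargin=8mm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}

\title{Weak attractivity is uniform for affine systems with precompact coefficients on $L^\infty$}
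\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set is globally weakly attractive if every trajectory comes arbitrarily close to it. It is uniformly so if the time needed can be bounded over all disturbances and over bounded sets of initial states. The two properties agree for ordinary differential equations with disturbances in a compact set, and they differ for linear systems on Hilbert spaces. We ask on which state spaces they agree for linear and affine systems with disturbances. We show that they agree for bounded sets on $\ell^\infty$, on $L^\infty$ and on every Grothendieck space $C(K)$, provided that the coefficients range over a norm precompact set. No positivity, locality or a priori stability is required. For such systems, practical uniform global asymptotic stability is equivalent to the existence of a bounded globally weakly attractive set. The proof extends Fenichel's uniformity lemma to norm continuous cocycles on these spaces. Among Banach lattices with a quasi-interior point, no other state space has this property, up to isomorphism. If the coefficients are merely bounded, the equivalence fails on every infinite-dimensional Banach space.
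\end{abstract}

\end{frontmatter}

\section{Introduction}

Robust stability analysis needs estimates that hold simultaneously for all disturbances and for whole balls of initial states. Information about individual trajectories is usually easier to obtain. It is therefore useful to know when the second kind of information implies the first.

One of the mildest assumptions on individual trajectories is \textit{global weak attractivity} of a set $\A$, which goes back to Bhatia \cite{Bha66}: each trajectory enters each $\eps$-neighborhood of $\A$ at least once. Mironchenko \cite{Mir17} studied its uniform version, in which the entrance time is bounded in terms of $\eps$ and of the size of the initial state. He proved that a robustly forward complete system is practically uniformly globally asymptotically stable (pUGAS) precisely when it has a bounded \textit{uniformly} globally weakly attractive set.

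The two notions are compared in \cite[Section 5]{Mir17}. For ordinary differential equations (ODEs) with disturbances in a compact set they coincide, by a result of Sontag and Wang \cite[Corollary III.3]{SoW96}. For linear cocycles on $\R^n$ over a compact base, the corresponding principle is Fenichel's uniformity lemma \cite{Fen71}. In infinite dimensions, any semigroup that is strongly but not exponentially stable separates the two notions. The same obstruction is noted for switched systems in \cite{HaS11}. The usual explanation is that balls are not compact.

We ask whether dimension is really the dividing line. \textit{On which Banach spaces is weak attractivity automatically uniform for linear and affine systems with a compact range of disturbances?} The model is
\begin{equation}
\label{eq:ODE}
\dot x=A(d(t))x+b(d(t)),
\end{equation}
where the operators $A(v)$ and the vectors $b(v)$ range over norm precompact sets.

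For a single operator without forcing, a positive answer on some infinite-dimensional spaces can be read off from spectral theory. Lotz \cite{Lot85} showed that on $L^\infty$, and on all Grothendieck spaces with the Dunford--Pettis property, several kinds of strong convergence imply norm convergence. Berm\'udez and Kalton \cite{BeK02} found eigenvalues for the adjoints of all operators on $L^\infty$ and related spaces. The closest result to ours is due to Nasseri \cite[Theorem 2.6]{Nas14}: $C(K)$ is a Grothendieck space if and only if, for each operator $T$ on it, every boundary point of $\sigma(T)$ is an eigenvalue of $T^*$. On such a space, an operator with spectral radius at least one thus has an orbit that stays away from zero. We claim no novelty for this special case.

With disturbances there is no single operator whose spectrum could be used. It is not enough to examine periodic disturbances: there are pairs of matrices with joint spectral radius one all of whose products have spectral radius less than one \cite{BoM02}. The generalized Berger--Wang formula \cite{Mor12} does not settle the matter either, since it concerns growth rates, whereas the difficulty here lies in the marginal case of growth rate zero.

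Our main result is that \textit{on $\ell^\infty$, $L^\infty$ and all Grothendieck spaces $C(K)$, the ODE criteria of \cite{Mir17} hold for affine systems with precompact coefficients}. Every bounded globally weakly attractive set is uniformly globally weakly attractive, and pUGAS is equivalent to the existence of such a set (Theorems~\ref{thm:main} and~\ref{thm:uniform}). If pUGAS fails, then for every ball there is a single disturbance that keeps a whole half-space of initial states outside this ball forever. The class of systems contains linear infinite networks with finitely many modes and arbitrary bounded coupling on $\ell^\infty$, a standard state space for such networks \cite{DMS19}. It also contains switched linear reaction--diffusion systems on $L^\infty(\R^n)$.

The main technical step constructs a solution of the adjoint system that serves as a substitute for an eigenvector. It also shows that \textit{Fenichel's uniformity lemma holds for norm continuous cocycles on these spaces}, and that the joint spectral radius of a compact set of operators is realized by one trajectory with no subexponential loss (Corollary~\ref{cor:Fenichel}).

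Finally, we show that \textit{among Banach lattices with a quasi-interior point, the equivalence holds exactly on those isomorphic to a Grothendieck space $C(K)$} (Theorem~\ref{thm:converse}). Two examples show that precompactness cannot be weakened to boundedness and that the affine structure cannot be dropped.

\subsection{Notation}

We write $\R_+:=[0,\infty)$ and $\N:=\{1,2,\ldots\}$. All Banach spaces are real. The bounded operators on $X$ form the space $L(X)$, and $X^*$ is the dual of $X$. Each space is identified with its canonical image in the bidual. The open ball of radius $r$ around zero is $B_r$, and $\|x\|_\A:=\inf_{a\in\A}\|x-a\|$. A \textit{half-space} is a set $\{x:f(x)\geq c\}$ with $f\in X^*\setminus\{0\}$ and $c\in\R$. The letter $K$ denotes a compact Hausdorff space, and $\KL$ is the usual class of comparison functions.

\section{Preliminaries}

We use an affine version of the notion of a system from \cite{Mir17}.

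\begin{definition}
\label{def:system}
Let $X$ be a Banach space and let $\Dc$ be a nonempty set of functions from $\R_+$ to a set $D$. Let
\[
\phi(t,x,d)=\Phi(t,d)x+y(t,d),
\]
where $\Phi(t,d)\in L(X)$ and $y(t,d)\in X$ for $t\geq0$, $d\in\Dc$. We call $\Sigma=(X,\Dc,\phi)$ a \textit{precompact affine system} if the following hold.
\begin{enumerate}[label=($\Sigma$\arabic*)]
\item If $d\in\Dc$ and $t\geq0$, then $d(t+\cdot)\in\Dc$. If $d_n\in\Dc$ for $n\in\N$, then $\Dc$ contains their \textit{concatenation}, given by $d(n-1+s):=d_n(s)$ for $s\in[0,1)$.
\item $\phi(0,x,d)=x$, the value $\phi(t,x,d)$ depends on $d$ only through $d|_{[0,t)}$, and for all $t,s\geq0$
\[
\phi(t+s,x,d)=\phi\big(s,\phi(t,x,d),d(t+\cdot)\big).
\]
\item The functions $t\mapsto(\Phi(t,d),y(t,d))$, $d\in\Dc$, form a totally bounded subset of the space of bounded functions $[0,1]\to L(X)\times X$ with the supremum norm.
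\end{enumerate}
\end{definition}

Given such a system, we fix $M\geq1$ with
\begin{equation}
\label{eq:M}
\|\Phi(t,d)\|\leq M,\quad \|y(t,d)\|\leq M
\end{equation}
for all $t\in[0,1]$ and $d\in\Dc$. Trajectories are not required to be continuous in time. This allows us to include the heat semigroup on $L^\infty$.

\begin{proposition}
\label{prop:examples}
Let $(S(t))_{t\geq0}$ be a semigroup in $L(X)$, with $S(0)=I$, that is bounded on $[0,1]$ and norm continuous on $(0,\infty)$. Let $A:D\to L(X)$ and $b:D\to X$ have norm precompact ranges. Let $\Dc$ consist either of all right-continuous piecewise constant functions, or of all $d$ for which $A\circ d$ and $b\circ d$ are Bochner measurable. Then the locally bounded solutions of
\begin{multline}
\label{eq:mild}
x(t)=S(t)x(0)\\
+\int_0^tS(t-s)\big(A(d(s))x(s)+b(d(s))\big)\,ds
\end{multline}
define a precompact affine system.
\end{proposition}

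\begin{proof}
Existence, uniqueness and ($\Sigma$2) follow by Picard iteration, and ($\Sigma$1) is clear. For ($\Sigma$3) we may assume $b=0$, after passing to $X\times\R$ with the semigroup $S(t)\oplus1$ and the operators $(x,r)\mapsto(A(v)x+rb(v),0)$.

Then $\Phi(t,d)=S(t)+\sum_{n\geq1}U_n(t,d)$, where $U_n(t,d)$ is the integral of
\[
S(t-s_n)A(d(s_n))S(s_n-s_{n-1})\cdots A(d(s_1))S(s_1)
\]
over $0<s_1<\dots<s_n<t$. On $[0,1]$ we have $\|U_n\|\leq c^{2n+1}/n!$ for some $c$. So it suffices to show that $\{U_n(\cdot,d):d\in\Dc\}$ is totally bounded for each fixed $n$.

Replace each factor $S(\tau)$ by $S(\max\{\tau,\delta\})$. The integrand changes on a set of measure at most $(n+1)\delta$, so $U_n$ changes by $O(\delta)$, uniformly in $t\in[0,1]$ and $d$. The modified functions are equicontinuous. Their values lie in the closed convex hull of a fixed compact subset of $L(X)$, and this hull is compact. By the Arzel\`a--Ascoli theorem they form a totally bounded set. Since $\delta>0$ is arbitrary, the claim follows.
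\end{proof}

The choice $S\equiv I$ gives \eqref{eq:ODE}. The heat semigroup on $L^\infty(\R^n)^m$ is also admissible, because the heat kernel depends continuously on $t>0$ in $L^1$.

\begin{definition}
A nonempty set $\A\subset X$ is called
\begin{enumerate}[label=(\roman*)]
\item \textit{globally weakly attractive} if, for all $x\in X$ and $d\in\Dc$, we have $\inf_{t\geq0}\|\phi(t,x,d)\|_\A=0$;
\item \textit{uniformly globally weakly attractive} if for all $\eps,r>0$ there is $\tau>0$ such that, whenever $\|x\|_\A\leq r$ and $d\in\Dc$, we have $\|\phi(t,x,d)\|_\A\leq\eps$ for some $t\leq\tau$.
\end{enumerate}
The system $\Sigma$ is \textit{pUGAS} if there are $\beta\in\KL$ and $c>0$ with $\|\phi(t,x,d)\|\leq\beta(\|x\|,t)+c$ for all $t,x,d$.
\end{definition}

\begin{definition}
A Banach space $X$ is a \textit{Grothendieck space} if every weak$^*$ null sequence in $X^*$ is weakly null.
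\end{definition}

The spaces $\R^n$, $\ell^\infty$, $L^\infty(\mu)$ with $\sigma$-finite $\mu$, and their finite powers are isomorphic to Grothendieck spaces $C(K)$; see \cite{GoK21}.

\begin{remark}
\label{rem:dual}
We use two classical facts about $Z:=C(K)^*$, which is an $L^1$-space. First, $Z^{**}=Z\oplus Z_s$ for a closed subspace $Z_s$ such that
\begin{equation}
\label{eq:Lsum}
\|a+s\|=\|a\|+\|s\|,\qquad a\in Z,\ s\in Z_s;
\end{equation}
see \cite[Section IV.1]{HWW93}. Second, weakly convergent sequences in $L^1(\mu)$ are uniformly integrable when $\mu$ is finite.
\end{remark}

\section{Characterization of pUGAS for affine systems}

The aim of this section is the following criterion.

\begin{theorem}
\label{thm:main}
Let $X$ be isomorphic to a Grothendieck space $C(K)$, and let $\Sigma$ be a precompact affine system on $X$. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
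\item There are $C,\lambda>0$ with $\|\Phi(t,d)\|\leq Ce^{-\lambda t}$ for all $t\geq0$ and $d\in\Dc$.
\item $\Sigma$ is pUGAS.
\item $\Sigma$ has a bounded uniformly globally weakly attractive set.
\item $\Sigma$ has a bounded globally weakly attractive set.
\item There is $R>0$ such that, for each $d\in\Dc$, the initial states whose trajectories meet $B_R$ are dense in $X$.
\end{enumerate}
If they fail, then for each $R>0$ there are $d\in\Dc$ and a half-space $H$ such that
\begin{equation}
\label{eq:escape}
x\in H,\ t\geq0\quad\Rightarrow\quad\|\phi(t,x,d)\|\geq R.
\end{equation}
\end{theorem}

None of these statements is affected by an equivalent norm. So in the proof we take $X=C(K)$ and put $Z:=X^*$.

We work first in discrete time. Let $\Omega$ be a nonempty compact metric space, let $\theta:\Omega\to\Omega$ be continuous, and let $T:\Omega\to L(X)$ and $b:\Omega\to X$ be norm continuous. For $n\in\N$ put
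\begin{gather*}
T_n(\omega):=T(\theta^{n-1}\omega),\qquad b_n(\omega):=b(\theta^{n-1}\omega),\\
P_n(\omega):=T_n(\omega)\cdots T_1(\omega),
\end{gather*}
and consider
\begin{equation}
\label{eq:discrete}
x_n=T_n(\omega)x_{n-1}+b_n(\omega).
\end{equation}

\begin{definition}
An \textit{adjoint solution} of length $k$ over $\omega$ is a sequence $f=(f_0,\ldots,f_k)$ in $Z$ with
\[
f_{n-1}=T_n(\omega)^*f_n,\qquad 1\leq n\leq k.
\]
Infinite adjoint solutions are defined in the same way. We write $g_n(\omega,f):=\sum_{j=1}^nf_j(b_j(\omega))$, with $g_0:=0$. An infinite adjoint solution is an \textit{$R$-barrier} if $f_0\neq0$ and
\begin{equation}
\label{eq:barrier}
\inf_{n\geq0}\big(g_n(\omega,f)-R\|f_n\|\big)>-\infty.
\end{equation}
\end{definition}

\begin{remark}
\label{rem:barrier}
Along solutions of \eqref{eq:discrete} we have
\[
f_n(x_n)=f_0(x_0)+g_n(\omega,f).
\]
Let $f$ be an $R$-barrier, and let $-c$ be the infimum in \eqref{eq:barrier}. If $f_0(x_0)\geq c$, then $f_n(x_n)\geq R\|f_n\|$. Since $f_0\neq0$ forces $f_n\neq0$, we get $\|x_n\|\geq R$ for all $n$. Thus a barrier keeps a half-space of initial states outside $B_R$.

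If an infinite adjoint solution satisfies \eqref{eq:barrier} and $f_m\neq0$ for some $m$, then $(f_{m+n})_{n\geq0}$ is an $R$-barrier over $\theta^m\omega$.
\end{remark}

The core of the paper is the existence of barriers.

\begin{proposition}
\label{prop:barrier}
Let $X=C(K)$ be a Grothendieck space, and suppose that $\sup_\omega\|P_n(\omega)\|\geq1$ for all $n\in\N$. Then for each $R>0$ there is an $R$-barrier over some $\omega\in\Omega$.
\end{proposition}

We will obtain the barrier as a weak$^*$ limit of finite adjoint solutions. The difficulty is to keep this limit from vanishing. Four lemmas are needed. The first is a selection argument in the spirit of Pliss \cite{Pli72}.

\begin{lemma}
\label{lem:selection}
Let $Y$ be a Banach space, let $F:\Omega\to L(Y)$ be bounded, and put $F_n(\omega):=F(\theta^{n-1}\omega)$. Suppose that $\sup_\omega\|F_1(\omega)\cdots F_N(\omega)\|\geq1$ for all $N\in\N$. Then for each $k\in\N$ there are $\omega\in\Omega$ and $v_0,\ldots,v_k\in Y$ with
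\[
\|v_0\|=1,\quad v_{n-1}=F_n(\omega)v_n,\quad \|v_n\|\leq2\quad(1\leq n\leq k).
\]
\end{lemma}

\begin{proof}
Suppose that this fails for some $k$, and let $N>k$. Choose $\omega$ and $v_0,\ldots,v_N$ with $v_{n-1}=F_n(\omega)v_n$, $\|v_0\|=1$ and $\|v_N\|\leq2$. No $v_n$ vanishes.

For $m\leq N-k$, consider the vectors $v_{m+n}/\|v_m\|$, $0\leq n\leq k$, over $\theta^m\omega$. By our assumption there is $m'\in\{m+1,\ldots,m+k\}$ with $\|v_{m'}\|>2\|v_m\|$. Starting from $0$ and repeating this step, we reach an index $m\in(N-k,N]$ after more than $N/k-1$ steps. Hence
\[
2^{N/k-1}\leq\|v_m\|\leq2\max\{1,\sup_\omega\|F(\omega)\|\}^k,
\]
which is false for large $N$.
\end{proof}

The Grothendieck property enters only through the next lemma.

\begin{lemma}
\label{lem:limit}
Let $X$ be a Grothendieck space. For $k$ in an infinite subset of $\N$, let $f^k$ be an adjoint solution of length $k$ over $\omega^k$. Suppose that $\omega^k\to\omega$, and that $\|f^k_n\|\leq c_n$ with $c_n$ independent of $k$. Then one of the following holds.
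\begin{enumerate}[label=(\alph*)]
\item For each $n$, $f_n^k\to0$ weakly as $k\to\infty$.
\item There are an infinite adjoint solution $f\not\equiv0$ over $\omega$ and a subnet along which, for each $n$, $f^k_n\to f_n$ weak$^*$ and $g_n(\omega^k,f^k)\to g_n(\omega,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_n^k:=0$ for $n>k$. Then all $f^k$ lie in a product of weak$^*$ compact balls. If zero is the only cluster point, then $f_n^k\to0$ weak$^*$ for each $n$, and (a) follows from the Grothendieck property.

Otherwise a subnet converges to some $f\not\equiv0$. For $x\in X$, we have $T_n(\omega^k)x\to T_n(\omega)x$ and $b_n(\omega^k)\to b_n(\omega)$ in norm. So we may pass to the limit in the identity $f^k_{n-1}(x)=f^k_n(T_n(\omega^k)x)$ and in $g_n(\omega^k,f^k)$.
\end{proof}

For $P\in L(X)$, let $\widehat P$ be the operator induced by $P^{***}$ on $Z^{**}/Z$. Its norm measures how far $P$ is from being weakly compact. We have $\|\widehat P\|\leq\|P\|$ and $\widehat{PQ}=\widehat Q\widehat P$. We will exclude alternative (a) in two different ways, according to whether the operators $\widehat{P_n(\omega)}$ decay or not.

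If they do not decay, we transfer adjoint solutions from $Z^{**}/Z$ to $Z$. The idea of combining this quotient with \eqref{eq:Lsum} and the Grothendieck property comes from the study of a single operator in \cite{BeK02}.

\begin{lemma}
\label{lem:lifting}
Let $z_0,\ldots,z_k\in Z^{**}$ satisfy
\begin{gather*}
z_{n-1}=T_n(\omega)^{***}z_n,\quad \dist(z_n,Z)\leq2\quad(1\leq n\leq k),\\
\dist(z_0,Z)=1.
\end{gather*}
Let $E\subset Z$ be norm compact and let $\eps>0$. Then there is an adjoint solution $f$ of length $k$ over $\omega$ such that
\begin{align}
\|f_n\|&\leq6 &&(0\leq n\leq k),\label{eq:lift1}\\
|f_n(b_n(\omega))|&\leq\eps &&(1\leq n\leq k),\label{eq:lift2}\\
\|e+f_0\|&\geq\|e\|+1 &&(e\in E).\label{eq:lift3}
\end{align}
\end{lemma}

\begin{proof}
Write $z_n=a_n+s_n$ with $a_n\in Z$ and $s_n\in Z_s$. By \eqref{eq:Lsum}, $\|s_0\|=1$ and $\|s_n\|\leq2$. Give $Z^{k+1}$ the maximum norm, and put $z:=(z_n)$ and $a:=(a_n)$. Let $G\subset Z^{k+1}$ be the subspace of adjoint solutions over $\omega$. We claim that $z$ lies in the weak$^*$ closure of
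\[
U:=\{u\in G:\|u-a\|\leq3\}.
\]
Approximating $z_k$ by elements of $Z$ shows that $z$ lies in the weak$^*$ closure of $G$. By Goldstine's theorem it also lies in the weak$^*$ closure of $V:=\{v\in Z^{k+1}:\|v-a\|\leq2\}$. Let $W$ be a convex weak$^*$ neighborhood of $z$. Then zero belongs to the weak closure of the convex set $(G\cap W)-(V\cap W)$, and hence to its norm closure. Thus $W$ meets $U$, which proves the claim.

The norm of $Z^{**}$ is weak$^*$ lower semicontinuous. Let $E'\subset Z$ be compact and let $\zeta\in Z^{**}$. Using a finite net of $E'$, we see that all $\zeta'$ in some weak$^*$ neighborhood of $\zeta$ satisfy
\begin{equation}
\label{eq:lsc}
\|e+\zeta'\|>\|e+\zeta\|-\tfrac12,\qquad e\in E'.
\end{equation}
Apply this with $E'=E+a_0$ and $\zeta=-z_0$. We obtain $u'\in U$ such that, for all $e\in E$,
\[
\|e+a_0-u_0'\|>\|e-s_0\|-\tfrac12=\|e\|+\tfrac12 .
\]
By \eqref{eq:Lsum} it follows that $\|e+z_0-u'_0\|>\|e\|+\frac32$. Now apply \eqref{eq:lsc} with $E'=E-u_0'$ and $\zeta=z_0$. We obtain $u\in U$ with $\|e+u_0-u_0'\|>\|e\|+1$ for all $e\in E$.

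In both choices we can also require that the values $u'_n(b_n(\omega))$ and $u_n(b_n(\omega))$ lie within $\eps/2$ of $z_n(b_n(\omega))$ for $1\leq n\leq k$. Then $f:=u-u'$ has all the stated properties.
\end{proof}

If the operators $\widehat{P_n(\omega)}$ do decay, we use a quantitative Dunford--Pettis property. Inequalities of this kind are due to Ka\v cena, Kalenda and Spurn\'y \cite[Theorem 5.9]{KKS13}. We give a direct proof of the form needed here, using an intersection argument of Bergelson \cite{Ber85}.

\begin{lemma}
\label{lem:DP}
Let $P\in L(C(K))$, and let $(f_k)$ be a weakly null sequence in $Z$ with $\|f_k\|\leq1$. Then
\[
\limsup_{k\to\infty}\|P^*f_k\|\leq2\|\widehat P\|.
\]
\end{lemma}

\begin{proof}
Let $0<c<c'<\limsup_k\|P^*f_k\|$. Passing to a subsequence, choose $x_k\in X$ with $\|x_k\|\leq1$ and $f_k(Px_k)>c'$. Put $p_k:=Px_k$ and $\mu:=\sum_k2^{-k}|f_k|$. We regard $L^1(\mu)$ as a closed subspace of $Z$. In this subspace $(f_k)$ is weakly null, and so it is uniformly integrable.

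Passing to a further subsequence, we may assume that $p_k\to p$ weakly in $L^2(\mu)$. Then $|p|\leq\|P\|$ almost everywhere, and
\begin{equation}
\label{eq:weakp}
\int\nu\,(p_k-p)\,d\mu\to0,\qquad\nu\in L^1(\mu).
\end{equation}
Since $\int f_kp\,d\mu\to0$, we have
\[
\liminf_k\int|f_k|\,|p_k-p|\,d\mu\geq c'.
\]
The set where $|p_k-p|\leq c$ contributes at most $c$ to this integral. By uniform integrability, the measure of its complement does not tend to zero. So for some sign $\sigma\in\{-1,1\}$, the sets $E_k:=\{\sigma(p_k-p)>c\}$ satisfy $\limsup_k\mu(E_k)>0$.

The points lying in infinitely many $E_k$ therefore form a set of positive measure. There are only countably many finite intersections of the $E_k$. So we can choose such a point outside all the finite intersections that are null. Keep only the indices $k$ for which $E_k$ contains this point. After relabeling, each set $J_n:=E_1\cap\dots\cap E_n$ has positive measure.

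Put $\nu_n:=\sigma\mathbf 1_{J_n}/\mu(J_n)$, a unit vector in $Z$. Let $z\in Z^{**}$ and $\xi\in X^{**}$ be weak$^*$ cluster points of $(\nu_n)$ and $(x_k)$, respectively. By \eqref{eq:weakp}, $\xi(P^*\nu_n)=\int\nu_np\,d\mu$. Hence, for $n\geq k$,
\[
\langle x_k-\xi,P^*\nu_n\rangle=\int\nu_n(p_k-p)\,d\mu\geq c.
\]
It follows that $\langle P^{***}z,x_k-\xi\rangle\geq c$ for every $k$. On the other hand, for each $a\in Z$, zero is a cluster point of the sequence $\langle x_k-\xi,a\rangle$. As $\|x_k-\xi\|\leq2$, we obtain $2\|P^{***}z-a\|\geq c$. Since $\|z\|\leq1$, this gives $2\|\widehat P\|\geq c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Put $w_n:=\sup_\omega\|\widehat{P_n(\omega)}\|$. This sequence is submultiplicative.

\smallskip
\textit{Case 1: $w_n\geq1$ for all $n$.}
Apply Lemma~\ref{lem:selection} with $Y=Z^{**}/Z$ and $F(\omega)=\widehat{T(\omega)}$. For each $k$ it gives a point $\omega^k$ and vectors $v_0,\ldots,v_k$. Choose a representative $z_k$ of $v_k$, and define $z_{n-1}:=T_n(\omega^k)^{***}z_n$. These elements satisfy the hypotheses of Lemma~\ref{lem:lifting}. Using that lemma, we choose adjoint solutions $f^1,f^2,\ldots$ inductively, where $f^k$ has length $k$, lies over $\omega^k$, and corresponds to
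\[
\eps=1/k,\qquad E=4^{k+1}\conv\{0,f_0^1,\ldots,f_0^{k-1}\}.
\]

Consider a finite convex combination $\sum_k\lambda_kf_0^k$. Discard the terms with $\lambda_k<4^{-k-1}$. Their total weight is at most $1/12$. If $k$ is a remaining index and $s$ is the sum of the remaining terms with smaller indices, then $s/\lambda_k$ lies in the set $E$ used at step $k$. So \eqref{eq:lift3} gives $\|s+\lambda_kf_0^k\|\geq\|s\|+\lambda_k$. By induction and \eqref{eq:lift1},
\[
\Big\|\sum_k\lambda_kf_0^k\Big\|\geq\frac{11}{12}-\frac6{12}>0.
\]
By Mazur's lemma, no subsequence of $(f_0^k)$ is weakly null.

Pass to a subsequence with $\omega^k\to\omega$. Alternative (b) of Lemma~\ref{lem:limit} must hold. By \eqref{eq:lift1} and \eqref{eq:lift2}, the limit $f\not\equiv0$ satisfies $\|f_n\|\leq6$ and $g_n(\omega,f)=0$ for all $n$. By Remark~\ref{rem:barrier}, a shift of $f$ is an $R$-barrier for every $R$.

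\smallskip
\textit{Case 2: $w_N<1$ for some $N$.}
Then $w_n\leq c_0q^n$ for some $c_0>0$ and $q\in(0,1)$. Fix $\gamma>1$ with $\gamma q<1$. We first show that alternative (a) of Lemma~\ref{lem:limit} is impossible whenever
\begin{equation}
\label{eq:slow}
\|f^k_0\|=1,\qquad\|f_n^k\|\leq2\gamma^n\quad(n\leq k).
\end{equation}
Indeed, $f_0^k=P_n(\omega^k)^*f_n^k$, and $P_n(\omega^k)\to P_n(\omega)$ in norm. If (a) held, Lemma~\ref{lem:DP} would give
\[
1=\lim_k\|P_n(\omega)^*f_n^k\|\leq4\gamma^nw_n\leq4c_0(\gamma q)^n
\]
for every $n\in\N$, which is false.

Now apply Lemma~\ref{lem:selection} with $Y=Z$ and $F(\omega)=T(\omega)^*$. The resulting adjoint solutions satisfy \eqref{eq:slow}. Passing to a subsequence, applying Lemma~\ref{lem:limit} and shifting, we obtain an infinite adjoint solution $f$ over some $\omega$ with
\[
0<\|f_n\|\leq2,\qquad n\geq0.
\]
If $g_n(\omega,f)$ is bounded above, then $-f$ is an $R$-barrier for every $R$, and we are done.

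Suppose that $g_n(\omega,f)$ is not bounded above. An $R$-barrier is also a barrier for each smaller radius. So we may assume that $R$ is so large that
\[
\delta:=R^{-1}\sup_{\Omega}\|b\|\leq1-\gamma^{-1}.
\]
The sequence $h_n:=g_n(\omega,f)-R\|f_n\|$ is not bounded above, and its increments are at most $4R$. Given $k$, choose $N$ with $h_N>h_0+4Rk$, and let $m$ minimize $h$ on $\{0,\ldots,N\}$. Then $N-m>k$. Define
\[
\omega^k:=\theta^m\omega,\qquad f^k_n:=f_{m+n}/\|f_m\|\quad(0\leq n\leq k).
\]
Then $\|f_0^k\|=1$, and the inequality $h_{m+n}\geq h_m$ becomes
\begin{equation}
\label{eq:finitebarrier}
g_n(\omega^k,f^k)-R\|f_n^k\|\geq-R,\qquad0\leq n\leq k.
\end{equation}
In particular,
\[
\|f_n^k\|\leq\alpha_n:=1+\delta\sum_{j=1}^n\|f_j^k\|.
\]
Thus $\alpha_n\leq\alpha_{n-1}+\delta\alpha_n$, and so $\alpha_n\leq(1-\delta)^{-n}\leq\gamma^n$. Hence \eqref{eq:slow} holds.

Along a subsequence for which $\omega^k$ converges, alternative (b) of Lemma~\ref{lem:limit} therefore holds. Inequality \eqref{eq:finitebarrier} passes to the limit by weak$^*$ lower semicontinuity of the norm. By Remark~\ref{rem:barrier}, a shift of the limit is an $R$-barrier.
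\end{proof}

We return to continuous time. The set of time-one maps of $\Sigma$ need not be closed, so the barrier will first be found for its closure. The passage back to an admissible disturbance plays the role of the infinite-time relaxation theorem of \cite{ISW03}. Since we carry it out for the adjoint system, the operators $\Phi(t,d)$ need not be invertible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (ii). Let $t=n+s$ with $n$ an integer and $s\in[0,1)$. By ($\Sigma$2),
\begin{multline}
\label{eq:voc}
y(t,d)=y(s,d(n+\cdot))\\
+\sum_{j=1}^n\Phi(t-j,d(j+\cdot))\,y(1,d(j-1+\cdot)).
\end{multline}
Put $C_1:=1+C/(1-e^{-\lambda})$. Then $\|y(t,d)\|\leq MC_1$, and therefore $\|\phi(t,x,d)\|\leq Ce^{-\lambda t}\|x\|+MC_1$.

(ii) $\Rightarrow$ (iii). The ball $\overline{B_c}$, with $c$ from the definition of pUGAS, is such a set.

(iii) $\Rightarrow$ (iv) $\Rightarrow$ (v) are immediate.

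It remains to prove \eqref{eq:escape} when (i) fails. This contradicts (v), because a half-space has interior points.

By ($\Sigma$3), the closure $\mathcal M$ of $\{(\Phi(1,d),y(1,d)):d\in\Dc\}$ in $L(X)\times X$ is compact. Let $\Omega:=\mathcal M^{\N}$, let $\theta$ be the shift, and let $(T(\omega),b(\omega))$ be the first coordinate of $\omega$. Each $\Phi(N,d)$ is of the form $P_N(\omega)$. If $\sup_\omega\|P_N(\omega)\|<1$ for some $N$, then (i) would follow from ($\Sigma$2) and \eqref{eq:M}. So Proposition~\ref{prop:barrier} applies.

Given $R$, put $R':=M(R+1)$, and take an $R'$-barrier $f$ over some $\omega=((T_n,b_n))_{n\in\N}$. Let $\eta:=\|f_0\|/2$. Choose $d_n\in\Dc$ so that $\tilde T_n:=\Phi(1,d_n)$ and $\tilde b_n:=y(1,d_n)$ satisfy
\begin{align*}
\|\tilde T_n-T_n\|\,\|f_n\|&\leq\eta(2M)^{-n},\\
\|\tilde b_n-b_n\|\,\|f_n\|&\leq2^{-n}.
\end{align*}
For $N\geq n$ put $f_{n,N}:=\tilde T_{n+1}^*\cdots\tilde T_N^*f_N$, so that $f_{n,n}=f_n$. For $N>n$,
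\[
f_{n,N}-f_{n,N-1}=\tilde T_{n+1}^*\cdots\tilde T_{N-1}^*(\tilde T_N-T_N)^*f_N,
\]
and this has norm at most $\eta2^{-N}$. Hence the limits $\tilde f_n:=\lim_Nf_{n,N}$ exist, and
\[
\tilde f_{n-1}=\tilde T_n^*\tilde f_n,\qquad\|\tilde f_n-f_n\|\leq\eta2^{-n}.
\]
In particular, $\tilde f_0\neq0$ and
\[
|\tilde f_n(\tilde b_n)-f_n(b_n)|\leq(\eta M+1)2^{-n}.
\]
Thus $\tilde f$ is an $R'$-barrier over $((\tilde T_n,\tilde b_n))_{n\in\N}$.

Let $d\in\Dc$ be the concatenation of the $d_n$. By Remark~\ref{rem:barrier}, there is a half-space $H$ such that $\|\phi(n,x,d)\|\geq R'$ for all $x\in H$ and all integers $n\geq0$. If $\|\phi(t,x,d)\|<R$ for some $t$, then \eqref{eq:M} gives $\|\phi(\lceil t\rceil,x,d)\|<R'$. This proves \eqref{eq:escape}.
\end{proof}

\subsection{Uniformity for a given weakly attractive set}

Theorem~\ref{thm:main} produces some uniformly globally weakly attractive set. In fact the given set already has this property, even if it is neither compact nor invariant.

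\begin{theorem}
\label{thm:uniform}
Let $X$ be isomorphic to a Grothendieck space $C(K)$, and let $\Sigma$ be a precompact affine system on $X$. A bounded set $\A\subset X$ is globally weakly attractive if and only if it is uniformly globally weakly attractive.
\end{theorem}

\begin{proof}
Let $\A$ be globally weakly attractive, so that item (i) of Theorem~\ref{thm:main} holds. Suppose that the attractivity is not uniform. Then there are $\eps>0$, a bounded sequence $(x^k)$ and $d^k\in\Dc$ such that $\|\phi(t,x^k,d^k)\|_\A>3\eps$ for $t\in[0,k]$. By (i) there is $t_0$, independent of $k$, with
\begin{equation}
\label{eq:away}
\|y(t,d^k)\|_\A>2\eps,\qquad t\in[t_0,k].
\end{equation}

Let $C_1$ be as in the previous proof, and choose $\delta>0$ with $C_1(MC_1+1)\delta\leq\eps$. By ($\Sigma$3) there is a finite set $\Dc_0\subset\Dc$ that gives a $\delta$-net for the functions $(\Phi(\cdot,d),y(\cdot,d))$ on $[0,1]$, where $L(X)\times X$ carries the maximum norm. For each integer $j\geq0$, replace $d^k(j+\cdot)$ by a corresponding element of $\Dc_0$. Let $\tilde d^k$ be the concatenation of these elements.

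For $s\in[0,1]$, the difference $\Delta(t):=y(t,\tilde d^k)-y(t,d^k)$ satisfies
\[
\Delta(j+s)=\Phi(s,\tilde d^k(j+\cdot))\Delta(j)+r_j(s),
\]
where
\[
\|r_j(s)\|\leq\delta\big(\|y(j,d^k)\|+1\big)\leq\delta(MC_1+1).
\]
Summing as in \eqref{eq:voc}, we get $\|\Delta(t)\|\leq\eps$ for all $t$. By \eqref{eq:away}, $\|y(t,\tilde d^k)\|_\A>\eps$ for $t\in[t_0,k]$.

As $\Dc_0$ is finite, a diagonal argument gives a concatenation $d\in\Dc$ of elements of $\Dc_0$ that agrees on each bounded interval with $\tilde d^k$ for infinitely many $k$. Then $\|y(t,d)\|_\A>\eps$ for all $t\geq t_0$. So the trajectory with initial state $y(t_0,d)$ and disturbance $d(t_0+\cdot)$ stays at distance more than $\eps$ from $\A$, a contradiction.
\end{proof}

\subsection{Fenichel's lemma and the joint spectral radius}

Proposition~\ref{prop:barrier} does not require that disturbances can be concatenated. It therefore also covers quasiperiodic coefficients and switching with closed shift-invariant constraints.

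\begin{corollary}
\label{cor:Fenichel}
Let $X$ be isomorphic to a Grothendieck space $C(K)$. Let $\theta$ be a continuous self-map of a nonempty compact metric space $\Omega$, and let $T:\Omega\to L(X)$ be norm continuous. Put
\[
\rho:=\lim_{n\to\infty}\sup_\omega\|P_n(\omega)\|^{1/n}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\rho>0$, there are $\omega\in\Omega$ and a half-space $H$ such that $\|P_n(\omega)x\|\geq\rho^n$ for all $x\in H$ and $n\in\N$.
\item If, for each $\omega$, we have $\inf_n\|P_n(\omega)x\|=0$ for a dense set of $x$, then $\rho<1$. That is, $\|P_n(\omega)\|$ decays exponentially, uniformly in $\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
By submultiplicativity, $\sup_\omega\|P_n(\omega)\|\geq\rho^n$ for all $n$. For (i), apply Proposition~\ref{prop:barrier} and Remark~\ref{rem:barrier} to $T/\rho$ with $b=0$. Item (ii) follows from (i).
\end{proof}

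If $\Omega$ is the full shift over a compact subset of $L(X)$, then $\rho$ is the joint spectral radius of that set. On $\ell^2$ both items fail already for the single diagonal operator with entries $1-1/i$, $i\in\N$.

\section{Necessity of the assumptions}

We now examine in turn the assumptions on the state space, on the coefficients and on the form of the system.

\subsection{The state space}

An element $u\geq0$ of a Banach lattice $X$ is \textit{quasi-interior} if the ideal
\[
X_u:=\{x\in X:|x|\leq cu\text{ for some }c>0\}
\]
is dense. Such elements exist in every separable Banach lattice, in every $C(K)$, and in $L^p(\mu)$ for $\sigma$-finite $\mu$ and $1\leq p\leq\infty$. Within this class our question has a complete answer.

\begin{theorem}
\label{thm:converse}
For a Banach lattice $X$ with a quasi-interior point, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
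\item $X$ is isomorphic to a Grothendieck space $C(K)$.
\item For every precompact affine system on $X$, each bounded globally weakly attractive set is uniformly globally weakly attractive.
\item For every $A\in L(X)$, if $\{0\}$ is globally weakly attractive for $\dot x=Ax$, then it is uniformly globally weakly attractive.
\end{enumerate}
\end{theorem}

The proof of necessity adapts the multiplication semigroups in van Neerven's converse to Lotz's theorem \cite{vNe92}. It uses the fact that $C(K)$ contains a complemented copy of $c_0$ unless it is a Grothendieck space \cite[Corollary 2]{Cem84}, which also serves for the converse in \cite{Nas14}.

\begin{proof}
(i) $\Rightarrow$ (ii) is Theorem~\ref{thm:uniform}, and (ii) $\Rightarrow$ (iii) follows from Proposition~\ref{prop:examples}. Suppose that (i) fails, and let $u$ be quasi-interior.

If $X_u=X$, then $X$ is isomorphic to some $C(K)$ by Kakutani's theorem. Since (i) fails, $X\cong c_0\oplus Y$ for some $Y$. The operator $A:=\operatorname{diag}(-1/i)\oplus(-I)$ violates (iii).

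If $X_u\neq X$, choose $v\geq u$ with $v\notin X_u$. By Kakutani's theorem, the dense ideal $X_v$ is lattice isomorphic to some $C(K)$, with $v$ corresponding to the constant $1$. Then $u$ corresponds to a function $m$ with $0\leq m\leq1$. This function has a zero, because $v\notin X_u$.

Since $|mx|\leq|x|$, multiplication by $-m$ extends from $X_v$ to an operator $A\in L(X)$. On $X_v$ the operator $e^{tA}$ is multiplication by $e^{-tm}$, so $\|e^{tA}\|\leq1$. If $|x|\leq cu$, then
\[
|e^{tA}x|\leq c\,me^{-tm}\leq(c/t)\,v,\qquad t>0.
\]
As $X_u$ is dense, all trajectories converge to zero. However, for each $\delta>0$ the element $x:=(\delta-m)^+$ is nonzero, and $e^{tA}x\geq e^{-\delta t}x\geq0$. Thus $\|e^{tA}x\|\geq e^{-\delta t}\|x\|$ for all $t\geq0$, and (iii) fails.
\end{proof}

\subsection{Bounded coefficients and nonlinear systems}

In finite dimensions bounded sets of coefficients are precompact, so Theorems~\ref{thm:main} and~\ref{thm:uniform} apply to them. For this larger class of coefficients, dimension is indeed the dividing line.

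\begin{proposition}
\label{prop:bounded}
On every infinite-dimensional Banach space $X$ there is a bounded sequence $(A_k)$ in $L(X)$ with the following properties. For the system $\dot x=A_{d(t)}x$ with piecewise constant $d:\R_+\to\N$, the operators $\Phi(t,d)$ are uniformly bounded, and $\|\Phi(t,d)\|\to0$ as $t\to\infty$ for each $d$. Yet no bounded set is uniformly globally weakly attractive.
\end{proposition}

\begin{proof}
Take a normalized basic sequence $(e_k)$, and extend its coefficient functionals to $e_k^*\in X^*$ with $\|e_k^*\|\leq c$. Put
\[
Q_kx:=e_k^*(x)e_k,\qquad A_k:=-I+(1-1/k)Q_k .
\]
Then $Q_k^2=Q_k$, and $Q_kQ_l=0$ for $k\neq l$. Let $t_k$ be the time that $d$ spends at the value $k$ during $[0,t]$. We have
\[
\Phi(t,d)=e^{-t}I+\sum_ke^{-t}\big(e^{(1-1/k)t_k}-1\big)Q_k ,
\]
where the sum is finite. Let $j=j(t)$ be an index for which $t_j$ is largest. For $k\neq j$ we have $t_k\leq t/2$, and hence $e^{t_k}-1\leq t_ke^{t/2}$. Therefore
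\[
\|\Phi(t,d)\|\leq e^{-t}+cte^{-t/2}+c\,e^{-(t-t_j)-t_j/j},
\]
which is uniformly bounded.

Fix $d$ and $\tau>0$, and let $J$ be the largest value of $d$ on $[0,\tau]$. Let $t\geq\tau$. If $j>J$, then $t-t_j\geq\tau$. If $j\leq J$, then $(t-t_j)+t_j/j\geq t/J$. Hence $\limsup_{t\to\infty}\|\Phi(t,d)\|\leq ce^{-\tau}$, and $\tau$ is arbitrary.

Finally, for $d\equiv k$ we have $\phi(t,re_k,d)=re^{-t/k}e_k$. Taking $r$ large and letting $k\to\infty$ proves the last claim.
\end{proof}

The affine structure cannot be dropped either, even for polynomial vector fields without disturbances.

\begin{example}
On $\ell^\infty$ consider
\[
\dot x=-p(x)x,\qquad p(x):=\sum_{i\in\N}2^{-i}x_i^2 .
\]
The solutions are $\phi(t,x)=(1+2tp(x))^{-1/2}x$, so the origin is stable and attracts every trajectory. For the $k$th unit vector $e_k$ we have $p(re_k)=2^{-k}r^2$. The time that the trajectory of $re_k$ needs to reach $B_{r/2}$ thus tends to infinity with $k$. Hence no bounded set is uniformly globally weakly attractive.
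\hfill$\square$
\end{example}

\section{Conclusions}

For precompact affine systems on Grothendieck spaces $C(K)$, in particular on $\ell^\infty$ and $L^\infty$, weak attractivity of a bounded set is always uniform and implies pUGAS. Among Banach lattices with a quasi-interior point, this property singles out the spaces isomorphic to a Grothendieck $C(K)$. It fails on every infinite-dimensional space if the coefficients are only bounded.

Our proof uses the $L^1$-structure of the dual space. It does not decide whether the results extend to the other spaces in Lotz's class, that is, to all Grothendieck spaces with the Dunford--Pettis property.

\end{document}
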